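# On the Number of Moves in Backtracking Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bulitko and Bulitko (2009) axiomatized real-time search with backtracking and stated that acyclic searches have solution cost linear in the learning quota $T$. Solution cost ignores every move that is later undone. We determine how many moves their axioms force.

We consider acyclic searches with constant lookahead and an unweighted admissible heuristic. The graph is undirected, with $n$ states, integer edge costs and optimal solution cost $d$. The heuristic is exact at the start state, and $n$ is at least $T+1$ times a fixed polynomial in $d$. We prove that every such search, even a randomized one, makes $\Omega(nd)$ moves in the worst case. Thus no learning rule improves on SLA\* by more than a constant factor. If the axiom that ties backtracking to learning is deleted, the best deterministic bound becomes $\Theta(n\sqrt d)$. If randomization is also allowed, $n^{1+o(1)}$ expected moves suffice on unit-cost graphs. We count moves and place no limit on planning time.

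**Keywords:** real-time heuristic search, backtracking, lower bounds.

## 1 Introduction

We study agents that must walk to the states they wish to examine. A backtracking agent keeps its current path on a stack and can retract steps that look mistaken. When it reaches a goal, the stack is its solution.

Consider a scout marking a route for other units. The cost of the final stack matters to those who follow, but they must also wait for the scout to finish. Bulitko and Bulitko (2009) analyzed the first quantity for a class of algorithms defined by axioms. The axioms leave the learning rule almost unrestricted, so one may hope that some member of the class finds a good route in few moves.

We show how far this hope can be realized. Throughout, searches are acyclic, lookahead is constant, and the heuristic is admissible and unweighted. The table gives the best possible worst-case number of moves on undirected graphs when the heuristic is exact at the start state.

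| | Backtracking requires learning, as in the axioms | That requirement deleted |
|---|---|---|
| Deterministic, integer costs | $\Theta(nd)$ | $\Theta(n\sqrt d)$ |
| Deterministic, unit costs | $\Theta(nd)$ | $\Omega(n\sqrt{d/\log d})$ and $O(n\sqrt d)$ |
| Randomized, unit costs | $\Theta(nd)$ | at most $n^{1+o(1)}$ |

For a constant $C$, the lower bounds on the left hold when $n\ge C(T+1)d^2\log d$, and those on the right when $n\ge C(T+1)d^{3/2}$. They allow unlimited memory and computation. The upper bounds use $T=0$ and return optimal solutions. The algorithms on the right are not claimed to plan in constant time per move.

Section 2 reviews backtracking informally. Sections 3 and 4 define the problem and the framework, and Section 5 contains the theorems and proofs. Related work and open questions follow.

## 2 Backtracking and the Learning Quota

LRTA\* (Korf, 1990) finds the neighbor that minimizes edge cost plus heuristic value. It raises the value of the current state to that minimum if necessary, and moves to the neighbor. SLA\* (Shue & Zamani, 1993) instead returns to the previous state whenever it raises a value. SLA\*T (Shue, Li, & Zamani, 2001) and LRTS (Bulitko & Lee, 2006) lie between the two. They may learn a total of $T$ while moving forward, and must backtrack on any further learning.

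Our lower bounds rest on two consequences of these rules. First, an agent may retreat from a state only after proving that its value is too low. One step onto a promising state can therefore commit it to a large search. Second, values must decrease along the stack. A high value therefore blocks the agent unless its stack is cheap enough, and obtaining a cheaper stack may require a long retreat.

## 3 Definitions and Notation

**Definition 1.** A *problem* consists of a finite connected undirected graph with positive integer edge costs, a start state $s_0$, a nonempty set of goals not containing $s_0$, and a nonnegative integer heuristic $h_{\rm init}$. The heuristic is *admissible*: $h_{\rm init}\le h^*$, where $h^*$ is the distance to the nearest goal. We write $n$ for the number of states, $d=h^*(s_0)$ and $e=d-h_{\rm init}(s_0)$. The problem is *exact* if $e=0$.

**Definition 2.** Fix a *lookahead* $k\ge1$. A state is *exposed* once it has been within $k$ edges of the current state. The agent knows the name, initial value, goal status and incident edges of every exposed state. It knows nothing else about the problem.

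**Definition 3.** The *stack* initially holds $s_0$, and its top is the current state. In each *cycle* the agent may change its heuristic $h$ at exposed states, and then does one of the following.

- It stays where it is.
- It makes a *forward move* along a path of at most $k$ edges to a state $y$, and pushes $y$. If $y$ is already on the stack, the entries above $y$ are deleted instead. We call this *pruning*.
- It makes a *backward move*, which pops the stack.

We count forward and backward moves. The paths joining consecutive entries form a walk from $s_0$, whose cost is the *stack cost*. The search ends when the current state is a goal.

## 4 A Framework of Acyclic Backtracking Search

### 4.1 Conditions

**Axiom 1.** The heuristic starts as $h_{\rm init}$ and obeys three conditions.

1. It never decreases and is always admissible.
2. A forward move of cost $c$ from $x$ to $y$ requires $h(x)\ge c+h(y)$, after the changes made in that cycle.
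3. An increase of $h(y)$ is *charged* to $y$ if $y$ is on the stack before or after the cycle, unless $y$ is $s_0$ or is being popped. The total charge is at most $T$.

**Axiom 2.** A backward move strictly increases the value of the popped state.

**Definition 4.** A *relaxed search* satisfies Axiom 1 and reaches a goal on every problem. A *strict search* also satisfies Axiom 2. A randomized search is a probability distribution over deterministic ones.

These are Conditions 4.3–4.7 of Bulitko and Bulitko (2009), with both of their weights $\theta$ and $\gamma$ equal to 1. Axiom 2 is their Condition 4.4. We have made cycle removal explicit, so that the stack never contains a state twice. Our lower bounds use the axioms and termination only on exact problems.

Let $u(y)$ be the total charged to $y$ so far. If consecutive entries $x,y$ are joined at cost $c$, then
$$c+h(y)\le h(x)+u(y).\tag{4.1}$$
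This holds when $y$ is pushed. Afterwards $h(x)$ cannot fall, and increases of $h(y)$ are charged. Summing (4.1) shows that the stack cost never exceeds $d+T$, which is the known linear bound on solution cost.

### 4.2 Examples

SLA\*T with cycle removal and LRTS with weight 1 are strict searches.

SLA\* is a strict search with $T=0$. It pushes only states of value less than $d$, and each pop raises a value by at least 1. It therefore makes at most $2nd$ moves, which gives the upper bounds in the left column of the table.

If an exact problem has a consistent heuristic, SLA\* pushes each state at most once. Indeed, a push of $y$ at stack cost $g$ requires $g+h(y)\le d\le g+h_{\rm init}(y)$, which fails once $y$ has been popped. Our examples must therefore use inconsistent heuristics.

## 5 Theoretical Analysis

Constants in the lower bounds depend only on $k$, and $C$ denotes a sufficiently large such constant. Put $\delta=8k$.

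### 5.1 Confining the Learning Quota

Both lower bounds use many copies of one construction, which meet only at $s_0$. Each copy begins with a *stem* of $4k$ unit edges leading from $s_0$ to the copy's *root*. The stem state at distance $t$ from $s_0$ has initial value $d-t$. We set $h_{\rm init}(s_0)=d$, and no initial value exceeds $d$.

We run the agent without fixing a goal. A *completion* is an exact problem that agrees with everything the agent knows. If a completion exists at the start of a cycle, the agent's choice in that cycle must obey the axioms for that completion.

Our completions keep the stems and have one goal, at distance $d$. In them,
$$h^*(y)\ge d-\operatorname{dist}(s_0,y).\tag{5.1}$$
This proves admissibility on the stems. In copies without the goal, $h^*\ge d$. So only the rest of the goal's copy will need checking.

A copy is *intact* while the total charge to its states is less than 1. At most $T$ copies ever cease to be intact. When the agent is in a copy, its *route* is the part of the stack's walk after the last visit to $s_0$.

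**Lemma 5.1.** *While a copy is intact, routes in it have the following properties.*

*(a) If an entry $y$ occurs at route cost $g$, then $g+h_{\rm init}(y)\le d+2k$.*

*(b) If the route costs more than $6k$, the next move is a pop or a push that extends the route.*

*Proof.* (a) The first entry $y_1$ after $s_0$ occurs at route cost at most $k$, and $h(y_1)\le h^*(y_1)\le d+k$. Summing (4.1) from $y_1$ to $y$ gives $g+h(y)<d+2k+1$. Both $g$ and $h_{\rm init}(y)$ are integers.

(b) Pruning from $x$ to an entry $z$ of the route inside the copy requires $h(x)\ge1+h(z)$. But summing (4.1) gives $h(x)<h(z)+1$.

An earlier excursion of the stack into this copy has its last entry within distance $k$ of $s_0$. By (a), all its entries are within distance $3k$ of $s_0$. So a move that touches $s_0$, or prunes to such an entry, starts on the stem. By (a), a route ending on the stem costs at most $6k$. ∎

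### 5.2 Strict Search

**Theorem 5.2.** *Let $d\ge C$ and $n\ge C(T+1)d^2\log d$. For every randomized strict search with lookahead $k$ and quota $T$, there is an exact unit-cost problem with at most $n$ states and optimal cost $d$ on which it makes $\Omega(nd)$ moves in expectation.*

The idea is to make the agent discover $\Omega(d)$ successively cheaper ways into one large region. Axiom 2 will force it to search the region after each discovery.

**Construction.** Put $R_i=2^i\delta$, $b_0=4k$ and $b_{i+1}=b_i+5R_i$. Let $m$ be the largest integer with $5R_m\le d/2$. Then $b_m\le d/2$ and $2^m=\Theta(d)$. A copy has junctions $x_0,\dots,x_m$, where $x_0$ is its root.

For $0\le i<m$ and $0\le j<2^i$, the *bundle* $(i,j)$ consists of $16m$ disjoint paths from $x_i$ to $x_{i+1}$, called *lanes* of level $i$. A lane with *saving* $p$ has length $5R_i-p\delta$. One lane in the bundle is *short* and has saving $j+1$. The others are *long* and have saving $j$.

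Each lane has a near part of $R_i+k$ edges starting at $x_i$, a far part ending at $x_{i+1}$, and one *splice* edge between them. In each bundle, independently, near parts are matched to far parts uniformly at random. Names of states do not depend on the matchings.

The *lock* of a lane consists of its $k$ states at distances $t=R_i,\dots,R_i+k-1$ from $x_i$. They have
$$h_{\rm init}=d-(b_i-j\delta)-t.$$
The other inner states of the lane, and $x_{i+1}$, have value $d-b_{i+1}$.

From $x_m$ hang $M=m2^m$ paths of length $d$, called *legs*, with value 0. For $0\le j<2^m$, *checkpoint* $j$ of a leg is its state at distance $d-b_m+j\delta$ from $x_m$. Checkpoint $2^m-1$ of the first leg is the copy's *candidate*. It is at distance $d$ from $s_0$.

A copy has $\Theta(Md)=\Theta(d^2\log d)$ states. Take $c=\Theta(n/(Md))$ copies, with $c\ge8T+8$.

Making any one candidate the goal gives an exact problem. Lock values are admissible by (5.1). From any other lane state of level $i$, a path to the goal passes through $x_{i+1}$, where $h^*\ge d-b_{i+1}$.

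Fix a deterministic search and run it on the graph without a goal until all candidates are exposed. This happens eventually, since otherwise it would fail on one of these problems.

**Progress in an intact copy.** A lane is *open* once a state of its lock has been the current state. No move can jump over a lock. Let $p_i$ be the largest saving of an open lane of level $i$, or $-\infty$ if there is none. Put $v_i=p_0+\dots+p_{i-1}$, with $v_0=0$. These quantities never decrease, and every route to $x_i$ costs at least $b_i-v_i\delta$. Lemma 5.1(a) gives three facts.

**(F1)** *A lane of bundle $(i,j)$ can be opened only when $v_i\ge j$. Hence $v_{i+1}\le2v_i+1$.* On its lock, route cost plus initial value is at least $d+(j-v_i)\delta$.

**(F2)** *The ends of the splice of an unopened lane are unexposed. In particular, lanes are opened from the near side.* From that side, the lock keeps the agent more than $k$ edges away. A route to $x_{i+1}$ costs more than $b_{i+1}-2R_i$. So from the far side the agent advances less than $2R_i+2k$ edges and sees less than $2R_i+3k$. The splice is at least $3R_i-k-1\ge2R_i+3k$ edges from $x_{i+1}$.

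**(F3)** *A checkpoint numbered $j$ can be exposed only when $v_m\ge j$.* A route that exposes it costs at least $d+(j-v_m)\delta-k$.

**Lemma 5.3.** *Suppose that the first lane opened in bundle $(i,j)$ is long, and that it is opened by pushing $y$ when $v_i=j$. As long as the copy is intact, $v_{i+1}=2j$ until $y$ is popped. Before that pop, all checkpoints numbered $J=(2j+1)2^{m-i-1}-1$ are exposed.*

*Proof.* By (F1), $p_i=j$ when $y$ is pushed, so $v_{i+1}=2j$. The route cost at $y$ is at least $b_i-j\delta+R_i\ge b_i+\delta$. By Lemma 5.1(b), $y$ stays on the route until it is popped.

To open another lane of level $l\le i$ in the meantime, the route would have to pass $x_l$ after $y$, at cost at least $b_l+\delta$. This violates Lemma 5.1(a) at the new lock. So $v_{i+1}$ does not change.

Suppose some checkpoint numbered $J$ is unexposed just before the pop. Put $w_l=v_l$ for $l\le i+1$ and $w_{l+1}=2w_l+1$ for $l\ge i+1$. Then $w_m=J$, and $v_l\le w_l$ by (F1). In this copy, keep the open lanes and the short lanes of the bundles $(l,w_l)$ with $l>i$. Delete the splices of all other lanes, and make the unexposed checkpoint the goal. By (F2), the agent cannot tell the difference.

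Now $\operatorname{dist}(s_0,x_l)=b_l-w_l\delta$, so the goal is at distance $d$. We check admissibility at each level $l$.

- A kept lane belongs to a bundle $(l,j')$ with $j'\le w_l$, so (5.1) covers its lock.
- The lock of a cut lane has values at most $d-b_l\le h^*(x_l)$, and every path from it to the goal passes through $x_l$.
- From the other lane states, every path to the goal passes through $x_{l+1}$, where $h^*\ge d-b_{l+1}$.

We thus have a completion. If $y$ is at distance $t$ from $x_i$, then in this completion
$$h^*(y)\le(5R_i-j\delta-t)+(d-b_{i+1}+2j\delta)=h_{\rm init}(y).$$
By Axiom 2, the pop makes $h(y)$ inadmissible, a contradiction. ∎

*Proof of Theorem 5.2.* Call a bundle *lucky* if its first opened lane is short and is opened while the copy is intact. By (F2), the agent chooses that lane without information about the bundle's matching. So each bundle is lucky with probability at most $1/(16m)$.

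Consider a copy that is intact when its candidate is exposed, and the run up to that moment. Call $(i,j)$ *reached* if, at some time, $v_i\le j$ and a checkpoint numbered $(j+1)2^{m-i}-1$ has been exposed. The pair $(0,0)$ is reached.

Suppose $(i,j)$ is reached and $i<m$. At that time, (F1) and (F3) force $v_i=j$ and $v_{i+1}=2j+1$. Hence $(i+1,2j+1)$ is reached, and the short lane of bundle $(i,j)$ is open. If the bundle is not lucky, a long lane was opened first, also when $v_i=j$. Since $v_{i+1}$ later exceeded $2j$, the pop in Lemma 5.3 took place. So $(i+1,2j)$ is reached as well.

Call $j<2^{m-1}$ *good* if none of the $m$ bundles $(i,\lfloor j/2^{m-1-i}\rfloor)$ is lucky. For good $j$, the pair $(m-1,j)$ is reached. By Lemma 5.3 and (F3), all $M$ checkpoints numbered $2j$ become exposed during the period in which $v_m=2j$. This period starts with the agent on a lock. The agent therefore walks at least $d/2-k$ edges in every leg during it, which takes $\Omega(Md)$ moves. Different pairs of a copy and a good $j$ account for different moves.

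Put $N=2^{m-1}$. The expected number of pairs of a copy and an index that are not good is at most $cN/16$. With probability at least $1/2$, it is at most $cN/8$.

Choose the goal uniformly among the candidates, independently of the matchings. The real run agrees with the goal-free run until the goal is exposed. For any matchings, with probability at least $1/2$, at least $c/2$ candidates are exposed by then. At most $c/8$ copies are not intact. So with probability at least $1/4$, at least $cN/4$ good pairs contribute.

The expected number of moves is therefore $\Omega(cNMd)=\Omega(nd)$. The distribution of problems does not depend on the search, so averaging proves the claim for randomized searches. ∎

### 5.3 Relaxed Search: Upper Bounds

Both algorithms work in stages $D=h_{\rm init}(s_0),\,h_{\rm init}(s_0)+1,\dots$ A stage starts at $s_0$ with $h(s_0)=D$. Let $h^D$ be the heuristic at that time.

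A walk from $s_0$ is *feasible* if $g+h^D(y)\le D$ whenever it reaches a state $y$ at cost $g$. Replacing a prefix by a cheaper feasible one preserves feasibility. Let the *label* $\ell(y)$ be the least stack cost at which $y$ has been current in this stage, or $\infty$ if it has not been.

A push of a neighbor $y$ at stack cost $g$ is *permitted* if $g+h^D(y)\le D$ and $g\le\ell(y)$. To make it, the agent sets $h(y)=D-g$ in a stationary cycle and then moves. This does not lower $h(y)$, and it is admissible because $D\le d\le g+h^*(y)$. It is not charged, because all entries have labels below $g$, so $y$ is not on the stack. The forward condition holds with equality.

If no feasible walk reaches a goal, then $D<d$, since an optimal path is feasible when $D=d$. The agent can then raise $h(s_0)$ by 1. It thus suffices to ensure in each stage, using permitted pushes and pops, that every state reachable by a feasible walk has been visited. This gives a relaxed search with $k=1$ and $T=0$, which returns an optimal solution within $e+1$ stages.

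**Theorem 5.4.** *There is a deterministic relaxed search with $k=1$ and $T=0$ that makes $O(n\sqrt{(e+1)d})$ moves on every problem.*

*Proof.* Call a walk *known* if all its states, except possibly the last, have been visited in some stage. Let $g^*(y)$ be the least cost of a feasible walk to $y$. A stage with $D=0$ needs no moves. Otherwise, in the $t$-th stage put $w=\lceil\sqrt{tD}\rceil$ and process the values $a=0,w,2w,\dots$ below $D$.

Assume that all of $X=\{y:g^*(y)\le a\}$ has been visited. The agent then knows $X$ and a tree of cheapest feasible walks spanning it. It traverses this tree depth first, and at each $x\in X$ repeats the following step while it can:

> Find an unvisited state with a cheapest known feasible walk that costs at most $a+w$ and whose last state in $X$ is $x$. Follow that walk from $x$, and pop back to $x$.

Every push follows a cheapest known feasible walk, so it is permitted.

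Suppose $a<g^*(y)\le a+w$. Take a cheapest feasible walk to $y$, and let $x$ be its last state in $X$. If any state on this walk is unvisited, the first such state qualifies for the step at $x$. So $y$ has been visited when the repetition at $x$ ends.

On each trip, the states after $x$ occur at distinct integer costs in $(a,a+w]$. A trip therefore takes at most $2w$ moves, and it visits a new state. All trips in all stages take $O(n\sqrt{(e+1)d})$ moves. The traversals take at most
$$\sum_{t=1}^{e+1}2n\left(\sqrt{d/t}+1\right)=O\left(n\sqrt{(e+1)d}\right).\qquad∎$$

**Theorem 5.5.** *On unit-cost problems, there is a randomized relaxed search with $k=1$ and $T=0$ whose expected number of moves is at most $6(e+1)n(2\lambda)^{\mu}$, where $\lambda=\lceil\log_2(n+1)\rceil$ and $\mu=\lceil\sqrt{\log_2(d+1)}\rceil$. On exact unit-cost problems this is $n^{1+o(1)}$.*

*Proof.* In stage $D\ge1$, put $m=\lceil\sqrt{\log_2(D+1)}\rceil$ and $B=2^m$, so that $B^m\ge D$. Measure the cost of a walk from $x$ starting at $\ell(x)$. Call the walk *improving* if each later state $y$ is reached at a cost $g$ with $g<\ell(y)$ and $g+h^D(y)\le D$.

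We define a procedure $P_r(x)$, which starts and ends at $x$ with stack cost $\ell(x)$. It lowers each label to the least cost of an improving walk from $x$ with at most $B^r$ edges, if one exists. The stage consists of $P_m(s_0)$.

The procedure $P_0(x)$ pushes and pops each neighbor that it can improve. For $r\ge1$, $P_r(x)$ sets $X=\{x\}$ and repeats the following for $t=1,\dots,B$.

1. Order $X$ at random and split it into at most $\lambda$ batches of sizes $1,2,4,\dots$, the last possibly smaller.
2. For each batch in turn, traverse a breadth-first tree of the states improved in earlier repetitions, rooted at $x$. Call $P_{r-1}$ at each member of the batch.
3. Replace $X$ by the set of states whose labels this repetition lowered to exactly $\ell(x)+tB^{r-1}$.

Within a repetition, all members of $X$ have the same label. Judge walks by the labels at the start of the repetition. We claim that after any subset of the calls, each label is the minimum of its old value and the costs of improving walks of at most $B^{r-1}$ edges from that subset. Indeed, suppose such a walk is stopped by a label that an earlier call lowered. The earlier call's walk, followed by the rest of this one, is then improving and no more expensive, so its cost has already been recorded.

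Each repetition therefore advances a breadth-first search along improving walks by $B^{r-1}$ layers. This proves correctness, and shows that the resulting labels do not depend on the random choices. The tree traversals push states at their labels and are permitted.

Suppose $P_r(x)$ lowers the labels of $N$ states. We show that its expected number of moves is at most $f_rN$, where $f_0=2$ and $f_r=2B\lambda+\lambda f_{r-1}$.

The traversals take at most $2B\lambda N$ moves. Each of the $N$ states is improved in only one repetition. A member of batch $i$ can improve it only by offering a strictly cheaper walk than all $2^{i-1}-1$ members of earlier batches. By symmetry, this has probability at most $2^{-(i-1)}$. So the state is improved by at most one call per batch in expectation, which gives the recurrence.

Since $\lambda\ge2$, we have $f_m\le6B\lambda^m\le6(2\lambda)^\mu$. The last assertion follows from $d<n$. ∎

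### 5.4 Relaxed Search: The Deterministic Lower Bound

**Theorem 5.6.** *Let $d\ge C$ and $n\ge C(T+1)d^{3/2}$. For every deterministic relaxed search with lookahead $k$ and quota $T$, there is an exact problem with at most $n$ states and optimal cost $d$ on which it makes $\Omega(n\sqrt d)$ moves. There is also such a problem with unit costs on which it makes $\Omega(n\sqrt{d/\log d})$ moves.*

A relaxed search may postpone work. We repeatedly present it with many newly accessible states. Inspecting all of them takes $\Omega(d)$ moves. If it leaves one for later, that state becomes accessible only through the branch it has left, and changing branches also takes $\Omega(d)$ moves.

**Hubs.** Let $q$ be a power of two, and put
$$W=\lfloor d/(4q)\rfloor,\qquad a_i=\lceil d/2\rceil+iW\quad(0\le i\le q).$$
For integer costs, take the largest $q$ with $W\ge6q\delta$. For unit costs, take the largest $q$ with $W\ge6q\delta\log_2q$. Then $q=\Theta(\sqrt d)$ or $q=\Theta(\sqrt{d/\log d})$, respectively, and $a_q<d$.

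A *hub* of level $i$ is built from the binary tree of dyadic intervals of $\{0,\dots,q-1\}$. The leaf $\{j\}$ is *port* $j$. A node $I$ with $|I|=2s$ is joined to its lower half by a corridor of cost $3s\delta$, and to its upper half by a corridor of cost $2s\delta$. Port $j$ is thus at distance $r_j=3(q-1)\delta-j\delta$ from the top node.

A *tail* of $W$ unit edges hangs from the top node. *Checkpoint* $j$ lies on it at distance $W-1-r_j\ge W/2$. Writing $\operatorname{dist}_H$ for distance inside the hub, we have
$$1+\operatorname{dist}_H(\text{port }j',\text{checkpoint }j)=W+(j-j')\delta.\tag{5.2}$$

The corridor from $I$ to its upper half contains the *barrier* of $I$. It consists of $k$ consecutive states, at distances $s\delta,\dots,s\delta+k-1$ from $I$. A barrier state $y$ has
$$h_{\rm init}(y)=\operatorname{dist}_H(y,\text{checkpoint }\min I)+d-a_{i+1}.$$
This is at most $d-a_i$, by (5.2) applied to a port in the upper half of $I$. All other hub states have value $d-a_{i+1}$.

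With integer costs, corridors have no inner states except barriers. With unit costs they are fully subdivided and have $O(q\delta\log q)$ states in total. In both cases a hub has $O(W)$ states.

**The adversary.** A copy initially consists of its stem and $q$ unit-cost *access paths* from its root. Each ends at distance $a_0$ from $s_0$, and its states after the root have value $d-a_0$. The ends are the *gates* of level 0, and each begins its own *chain* of gates. For each level $i<q$, the adversary holds a *pool* of $2q$ hubs, initially detached.

The adversary acts after the agent has chosen a move and before the newly exposed states are revealed. It acts only in intact copies. Play in a copy is divided into rounds.

- A round of level $i$ *starts* when a move is about to expose a gate of level $i$. Suppose $j$ gates of this level were exposed earlier. The gate is joined by unit edges to port $j$ of every hub in pool $i$. Checkpoint $j$ becomes the *current* checkpoint of these hubs, and these checkpoints are the round's *targets*.
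- The round *ends* when a move is about to expose either its last unexposed target or another gate. If $i<q-1$, one target that is still unexposed becomes a gate of level $i+1$ in the chain of the gate that started the round. Its hub leaves the pool and keeps its current checkpoint. If the move exposes this new gate, the next round starts at once.

Unexposed gates and targets lie on separate dead-end paths, more than $2k$ edges from their beginnings. A move therefore exposes at most one of them. Each level has at most $q$ rounds, so every round has at least $q$ targets. A copy is *finished*, and play in it stops, when its $q^2$-th gate is about to be exposed while it is intact.

**Lemma 5.7.** *The following hold while play continues in an intact copy.*

*(a) Gates of level $i$ are at distance $a_i$ from $s_0$, and current checkpoints of level-$i$ hubs are at distance $a_{i+1}$. A walk from $s_0$ that reaches a gate of level $i$ at cost less than $a_i+\delta$ is, at cost $\lfloor a_0/2\rfloor$, inside the access path of that gate's chain.*

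*(b) If a hub's current checkpoint is $j$, its ports and checkpoints numbered above $j$ are unexposed. So are the barriers of intervals $I$ with $\min I>j$.*

*(c) Given any unexposed gate or target, there is a completion whose goal can be reached only through that state.*

*Proof.* (a) Edges leave a hub only at its attached ports and its current checkpoint $j$. When a walk first reaches that checkpoint, it has last entered the hub through a port $j'\le j$. By (5.2) and induction on the level, its cost is at least $a_{i+1}+(j-j')\delta$. The cost $a_{i+1}$ is attained through port $j$.

Now suppose a walk reaches a gate of level $i$ at cost less than $a_i+\delta$. Its first arrival cannot be from a level-$i$ hub. It would have entered that hub through another port or through the checkpoint, and either way would cost at least $a_i+\delta$.

If $i>0$, the walk therefore arrives through the gate's own hub. It must have used the last attached port, so it passed the preceding gate of the chain at cost less than $a_{i-1}+\delta$. Repeating the argument, it first reaches the chain's level-0 gate along the access path, at cost less than $a_0+\delta$. It last left the root at cost less than $4k+\delta$, which proves the claim.

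(b) Suppose $j$ lies in the lower half of $I$, where $|I|=2s$. No port of the upper half is attached, so a route to the barrier of $I$ passes through $I$. By (a), it does so at cost at least $a_{i+1}-\operatorname{dist}_H(I,\text{checkpoint }j)$. At a barrier state at distance $t\ge s\delta$ from $I$, route cost plus initial value is therefore at least
$$d+2t-(j-\min I)\delta>d+2k.$$
By Lemma 5.1(a), the agent cannot stand on the barrier. It can neither move nor see past it.

Every port above $j$, and every interval with minimum above $j$, lies behind such a barrier. This was also true for all earlier values of $j$. On the tail, Lemma 5.1(a) limits route cost to $a_{i+1}+2k$. The agent thus sees at most $3k<\delta$ edges past checkpoint $j$.

(c) Let the state be at distance $a_l$. Hang from it a unit-cost path of length $d-a_l$, with zero values, ending in the goal. Discard detached hubs, and reset the values of unexposed barrier states to 0.

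A path from a level-$i$ hub to the goal passes through a gate of level $i$ or leaves the hub at its current checkpoint $j$. By (5.1), $h^*$ is at least $d-a_i$ at the former and $d-a_{i+1}$ at the latter. This covers all hub states outside barriers. By (b), an exposed barrier state has $\min I\le j$, so it is no closer to checkpoint $j$ than to checkpoint $\min I$. Its value is therefore admissible too. Access paths are covered by (5.1). ∎

*Proof of Theorem 5.6.* A copy has $O(qd+q^2W)=O(qd)$ states. Take $c=\Theta(n/(qd))$ copies, with $c$ even and $c\ge2T+2$. By Lemma 5.7(b), the adversary adds edges only between unexposed states, so it never contradicts the agent's knowledge.

Play until $c/2$ copies are finished. Until then, some copy is intact and unfinished. It has an unexposed target if a round is running, and an unexposed gate otherwise. So a completion always exists.

Play must end. Otherwise, from some time on no new state is exposed, and the agent never reaches the goal of the corresponding completion. When play ends, take the completion at the gate that was about to be exposed. The agent makes the same moves on this fixed problem. We claim that every completed round takes $\Omega(d)$ moves in its copy.

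Suppose the round ends at its last target. The agent started outside the hubs of the pool, and has walked at least $W/2-k$ edges along each of at least $q$ tails. This takes $\Omega(qW)=\Omega(d)$ moves.

Suppose it ends at another gate. That gate belongs to a different chain. A move that exposes a gate of level $i$ ends within $k$ unit edges of it, at a state of initial value $d-a_i$. By Lemma 5.1(a), the route extends to a walk to the gate of cost at most $a_i+3k$. By Lemma 5.7(a), the routes at the start and end of the round therefore lie in different access paths at cost $\lfloor a_0/2\rfloor$.

By Lemma 5.1(b), the route cost fell below $a_0/2$ in between. The agent then returned to distance at least $a_0-k$ from $s_0$. It walked at least $a_0/2-k$ unit edges of access paths, which again takes $\Omega(d)$ moves.

Each finished copy has $q^2-1$ completed rounds. The total is $\Omega(cq^2d)=\Omega(nq)$ moves, and the two choices of $q$ give the two bounds. ∎

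## 6 Related Work on Move Complexity

Bulitko and Lee (2006) proved the solution cost bound $d+T$ for LRTS with weight 1, and Inequality (4.1) is their telescoping argument. Bulitko and Bulitko (2009) stated a linear bound for all acyclic searches. Neither bound counts backward moves. Sigmundarson and Björnsson (2006) separated retraction from value propagation experimentally.

Koenig and Simmons (1993) gave tight bounds on the number of moves of LRTA\*-like methods with zero initial values. Sturtevant and Bulitko (2016) showed that LRTA\*-like agents must revisit states many times under stated conditions on the space and heuristic. These results concern particular kinds of local updates. We know of no earlier lower bound on moves that covers every learning rule in the backtracking framework.

Repeated discovery of cheaper paths is familiar from the analysis of A\* with inconsistent heuristics (Martelli, 1977; Mérő, 1984; Helmert et al., 2019). The doubling in Theorem 5.2 is in the spirit of Martelli's examples. That work counts expansions, with no charge for moving between states.

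A stack also models the rope of a tethered robot. Duncan, Kobourov, and Kumar (2006) explore a graph in linear time with a rope longer than its radius by a constant factor. Bouchard et al. (2020) treat goal finding in this model, and Devismes, Dieudonné, and Labourel (2024) prove lower bounds for related constraints using an adversary that edits the unseen graph. A rope imposes the same limit at every state. Our constructions exploit a limit, about $d-h_{\rm init}(y)$, that varies from state to state.

Our upper bounds combine known ideas. The stages are iterative deepening (Korf, 1985), and the update $h(y)=D-g$ is pathmax (Mérő, 1984). Exploration in strips, including its recursive form, comes from Awerbuch and Gallager (1987) and Awerbuch et al. (1999). Pruned searches in random order are due to Cohen (1997), and doubling batches appear in Blelloch et al. (2016).

## 7 Future Work

For deterministic relaxed search with unit costs, our bounds differ by a factor of $\sqrt{\log d}$. We have not determined the optimal dependence on the initial error $e$. Our lower bounds do not cover weighted heuristics, stacks with repeated states, or quotas too large for the stated conditions on $n$. Their graphs also have unbounded degree. Finally, we do not know whether the bounds of Section 5.3 can be achieved with constant planning time per move.

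## 8 Conclusions

For acyclic, unweighted search with constant lookahead, the axioms of Bulitko and Bulitko force $\Omega(nd)$ moves once the state space is large relative to $T$ and $d$. This holds even when the agent is randomized and knows the optimal cost, and SLA\* already attains it. Allowing backtracking without learning preserves the solution cost guarantee. On exact problems it lowers the deterministic optimum to $\Theta(n\sqrt d)$, and with unit costs it lets a randomized agent finish in $n^{1+o(1)}$ expected moves.
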